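\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{A Short Proof of the Uniqueness of Baseline Shapley}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baseline Shapley (BShap) explains a prediction by dividing it among the
features of the input. Sundararajan and Najmi characterized it by Efficiency,
Linearity, Dummy, Symmetry, Affine Scale Invariance and Demand Monotonicity.
Their proof is a reduction to a cost-sharing theorem of Friedman and Moulin,
which in turn rests on a representation of cost shares by measures.

We give a direct proof that uses only elementary calculus. Doubling one
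variable in a smooth step produces a test function with zero attributions.
Comparison with such test functions shows that attributions depend only on the
corners of the box between the baseline and the input, and there Shapley's
original argument applies. We need no continuity axiom, and the argument
extends to locally Lipschitz models such as ReLU networks.
\end{abstract}

\section{Motivation and Related Work}
\label{sec:intro}

In the \emph{attribution problem} we are given a model $f$, an input $x$ and a
reference input $x'$, and must divide the change $f(x)-f(x')$ among the
features. The points $x$ and $x'$ are opposite corners of a box. BShap applies
the Shapley value to the values of $f$ at the corners of this box. Other
methods, such as Integrated Gradients~\cite{STY17}, look at its interior. The
difficulty in axiomatizing BShap is to show that the axioms force a method to
ignore everything except the corners. The closest earlier work, in order of
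appearance, is the following.

\begin{enumerate}
\item Shapley~\cite{Shapley53} proves uniqueness for set functions, where the
corners are all there is.

\item Sprumont~\cite{Sprumont} axiomatizes Shapley-Shubik, the cost-sharing
form of BShap, using invariance under essentially all increasing changes of
scale, including non-linear ones.

\item Friedman and Moulin~\cite{FM} axiomatize Shapley-Shubik using linear
changes of scale, Demand Monotonicity and a continuity condition at zero
demand. They first represent each cost share as the integral of a marginal
cost against a measure, and then determine which families of measures the
axioms allow. Friedman~\cite{Friedman} later gives a representation by
mixtures of monotone paths.

\item Sun and Sundararajan~\cite{SunS} prove a uniqueness result for
attribution when the model is a multilinear function plus an additively
separable one.

\item Sundararajan and Najmi~\cite[Corollary 4.3]{SN} state the
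characterization of BShap for general models. They write an attribution
problem as the difference of two cost-sharing problems and invoke~\cite{FM}.

\item Lundstrom, Huang and Razaviyayn~\cite[Section 3.3]{LHR} point out that
this reduction needs a sign condition, because cost shares are non-negative by
definition. With such a condition, Lundstrom and Razaviyayn~\cite{LR} prove
the companion characterization of Integrated Gradients, which we do not
revisit.
\end{enumerate}

The only proof of the BShap characterization that we know of goes
through~\cite{FM}. Section~\ref{sec:main} replaces the whole chain (the
reduction, the representation by measures, and the analysis of those measures)
with three short lemmas, and invokes no result from cost-sharing or measure
theory. The appendices are complements and are not used in that proof.

Several ingredients are borrowed. Normalizing the baseline, and adding an
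increasing function to make a model monotone, are both from~\cite{SN}. That
the axioms confine attributions to the edges of the box is the discovery
of~\cite{FM}. Our last step is Shapley's argument, applied to a smoothed form
of Owen's multilinear extension~\cite{Owen}. What we contribute is the way to
reach the edges: an explicit test function (Lemma~\ref{lem:barrier}) and a
direct comparison with it (Lemma~\ref{lem:faces}).

\section{Preliminaries}
\label{sec:prelim}

Let $N=\{1,\dots,n\}$ be the set of features. Let $\F$ be the space of
continuously differentiable functions $f:\R^N\to\R$ whose partial derivatives
$\partial_i f$ are bounded. An \emph{attribution method} assigns a vector
$A(x,x',f)\in\R^N$ to every \emph{explicand} $x\in\R^N$, \emph{baseline}
$x'\in\R^N$ and model $f\in\F$. We write $z$ for the argument of a model, and
$z_S$ for its coordinates in $S\subseteq N$.

\subsection{Baseline Shapley (BShap)}

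Put $v(S)=f(x_S;x'_{N\setminus S})$. BShap is the Shapley value of $v$:
\begin{equation}
\label{eq:bshap}
bs_i(x,x',f)=\frac{1}{n!}\sum_{\pi}
\bigl(v(S_{\pi,i}\cup\{i\})-v(S_{\pi,i})\bigr),
\end{equation}
where $\pi$ ranges over the orderings of $N$, and $S_{\pi,i}$ is the set of
features that come before $i$ in $\pi$.

\subsection{Axioms}
\label{sec:axioms}

These are the six axioms of~\cite{SN}.\footnote{Efficiency is treated
in~\cite{SN} as part of the framing of the problem; it is listed in Theorem 4.2
there, though not repeated in Corollary 4.3. Without it the zero method would
qualify. We state ASI with the correction noted in~\cite{LHR}.}

\begin{itemize}
\item \textbf{Dummy.} If $f$ does not depend on $z_i$, then $A_i(x,x',f)=0$.
\item \textbf{Efficiency.} $\sum_i A_i(x,x',f)=f(x)-f(x')$.
\item \textbf{Linearity.} $A(x,x',f)$ is linear in $f$.
\item \textbf{Symmetry.} If $f$ is symmetric in $z_i$ and $z_j$, and $x_i=x_j$
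and $x'_i=x'_j$, then $A_i(x,x',f)=A_j(x,x',f)$.
\item \textbf{Affine Scale Invariance (ASI).} If $T$ replaces one coordinate
$z_i$ by $cz_i+d$ with $c\neq0$, then $A(x,x',f)=A(Tx,Tx',f\circ T^{-1})$.
\item \textbf{Demand Monotonicity (DM).} If $f$ is non-decreasing in $z_i$,
then $A_i(x,x',f)$ is non-decreasing in $x_i$.
\end{itemize}

\subsection{Technical Conditions}
\label{sec:technical}

The statement in~\cite{SN} allows for technical conditions without listing
them. On the models, its reduction assumes bounded derivatives and the
cost-sharing theorem assumes continuous ones; this is our class $\F$. On the
method, the cost-sharing theorem assumes continuity at zero demand (see the
statement in~\cite[Theorem 1.9]{SunS}) and, as part of the definition of a cost
share, the following.

\begin{itemize}
\item \textbf{Non-negativity.} If $f$ is non-decreasing in every variable,
$f(0)=0$ and $x\geq0$, then $A(x,0,f)\geq0$.
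\end{itemize}

We drop the continuity condition. Of Non-negativity we use only one
consequence.

\begin{itemize}
\item \textbf{Null Change.} If $x_i=x'_i$, then $A_i(x,x',f)=0$.
\end{itemize}

Appendix~\ref{app:null} shows that uniqueness fails if this is dropped too.

\section{A Direct Axiomatization of BShap}
\label{sec:main}

\begin{theorem}[Uniqueness of BShap]
\label{thm:main}
BShap is the only attribution method on $\F$ that satisfies the six axioms and
Null Change. The same holds with Non-negativity in place of Null Change.
\end{theorem}

Let $A$ satisfy the six axioms. Applying ASI to each coordinate, we may assume
\[
x'=0,\qquad x\in\{0,1\}^N .
\]
Fix such an $x$ and abbreviate $A(x,0,f)$ to $A(f)$. Let $A_i^t(f)$ be the
attribution to feature $i$ when $x_i$ is replaced by $t$, so that
$A_i=A_i^{x_i}$. For a function of $z_i$ alone, Dummy and Efficiency give
\begin{equation}
\label{eq:one}
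A_i^t\bigl(w(z_i)\bigr)=w(t)-w(0).
\end{equation}
In the three lemmas below we assume Null Change, which gives $A_i^0=0$. We use
Linearity without comment.

\subsection{Monotonicity on a Slab}

DM asks for a function that is monotone everywhere. Our first observation is
that monotonicity is needed only over the range that the feature traverses.

\begin{lemma}[Slab]
\label{lem:slab}
Let $s\leq t$. If $f$ is non-decreasing in $z_i$ on the slab
$\{z: s\leq z_i\leq t\}$, then $A_i^s(f)\leq A_i^t(f)$. If $f$ does not depend
on $z_i$ there, then $A_i^s(f)=A_i^t(f)$.
\end{lemma}

\begin{proof}
Let $K$ bound $|\partial_i f|$ and let $\epsilon>0$. Choose a smooth
$w:\R\to\R$ with $0\leq w'\leq K$, with $w'=K$ outside $[s,t]$, and with
$w(t)-w(s)\leq\epsilon$. Then $f+w(z_i)$ is non-decreasing in $z_i$ everywhere,
so DM and~\eqref{eq:one} give $A_i^s(f)\leq A_i^t(f)+\epsilon$. Let
$\epsilon\to0$. For the second claim, apply the first to $f$ and $-f$.
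\end{proof}

\subsection{A Test Function with Zero Attribution}

Let $L_i$ be the slab traversed by feature $i$, and let $E_i$ be the union of
the edges of the box in direction $i$:
\[
L_i=\{z:0\leq z_i\leq x_i\},\qquad
E_i=\{z\in L_i: z_j\in\{0,x_j\}\text{ for all }j\neq i\}.
\]
We now construct a function that increases with $z_i$ throughout
$L_i\setminus E_i$, and yet gives feature $i$ nothing.

\begin{lemma}[Test Function]
\label{lem:barrier}
For each $i$ there is an $H\in\F$ such that $A_i(H)=0$, $\partial_iH\geq0$ on
$L_i$, and $\partial_iH$ is bounded away from zero on $L_i\setminus U$ for
every open set $U\supseteq E_i$.
\end{lemma}

\begin{proof}
Fix a $C^\infty$ step $\sigma$ that is $0$ on $(-\infty,0]$, strictly
increasing on $[0,1]$, and $1$ on $[1,\infty)$. Define
\[
b_j(t)=
\begin{cases}
\sigma(2t)-\sigma(t) & \text{if } 0\leq t\leq x_j,\\
\sigma(-t)+\sigma(t-x_j) & \text{otherwise,}
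\end{cases}
\qquad
H(z)=\sum_{j\neq i}\sin(z_i)\,b_j(z_j).
\]
The function $b_j$ is smooth, because its pieces vanish to all orders at $0$
and $x_j$. It is positive at every other point, and equals $1$ outside
$[-1,2]$. In particular $H\in\F$. Since $E_i$ is compact, there is a
$\delta>0$ such that each point of $L_i\setminus U$ has a coordinate $z_j$,
$j\neq i$, at distance at least $\delta$ from $\{0,x_j\}$. As
$\cos z_i>\frac12$ on $L_i$, both claims about $\partial_iH$ follow.

Now consider one summand $h=\sin(z_i)b_j(z_j)$, and put
\[
g=\sin(z_i)\,\sigma(z_j),\qquad \tilde g=\sin(z_i)\,\sigma(2z_j).
\]
Then
\[
A_j(h)=A_j(\tilde g)-A_j(g)=A_j^{2x_j}(g)-A_j^{x_j}(g)=0 .
\]
The first equality follows from Lemma~\ref{lem:slab} and $A_j^0=0$, because
$h-(\tilde g-g)$ vanishes on $L_j$. The second is ASI for $z_j\mapsto2z_j$. The
third is trivial if $x_j=0$; if $x_j=1$ it follows from Lemma~\ref{lem:slab},
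because $\sigma$ is constant on $[1,2]$.

All features other than $i$ and $j$ are dummy in $h$, and $h(x)=h(0)=0$. So
Efficiency gives $A_i(h)=0$. Summing over $j$ gives $A_i(H)=0$.
\end{proof}

\subsection{From Edges to Corners}

\begin{lemma}[Opposite Faces]
\label{lem:faces}
If, for some $k$, the function $f\in\F$ vanishes on the hyperplanes $z_k=0$
and $z_k=x_k$, then $A(f)=0$.
\end{lemma}

\begin{proof}
Let $i\neq k$ and $\epsilon>0$. The two hyperplanes are parallel to axis $i$
and cover $E_i$, so the open set $U=\{|\partial_if|<\epsilon\}$ contains $E_i$.
Take $H$ from Lemma~\ref{lem:barrier}. Since $\partial_if$ is bounded, there is
a constant $C$ with
\[
|\partial_if|\leq\epsilon+C\,\partial_iH\qquad\text{on }L_i .
\]
Thus both functions $\epsilon z_i+CH\pm f$ are non-decreasing in $z_i$ on
$L_i$. By Lemma~\ref{lem:slab} and $A_i^0=0$,
\[
0\leq A_i(\epsilon z_i+CH\pm f)=\epsilon x_i\pm A_i(f).
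\]
Letting $\epsilon\to0$ gives $A_i(f)=0$ for every $i\neq k$. Then Efficiency
gives $A_k(f)=f(x)-f(0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Uniqueness under Null Change.} Let $I_k$ interpolate between the two
hyperplanes:
\[
I_kf=f|_{z_k=0}+\sigma(z_k)\,\bigl(f|_{z_k=x_k}-f|_{z_k=0}\bigr).
\]
The difference in parentheses is bounded, so $I_kf\in\F$. The function
$f-I_kf$ vanishes on both hyperplanes, so $A(f)=A(I_kf)$ by
Lemma~\ref{lem:faces}. We may therefore replace $f$ by
\begin{equation}
\label{eq:interp}
I_n\cdots I_1f=\sum_{S\subseteq\{k:\,x_k=1\}}c_S\,u_S,
\qquad u_S(z)=\prod_{k\in S}\sigma(z_k),
\end{equation}
where the constants $c_S$ depend only on $f$ and $x$. For the model $u_S$,
features outside $S$ receive $0$ by Dummy, and features in $S$ receive $1/|S|$
each by Symmetry and Efficiency. Hence $A_i(f)=\sum_{S\ni i}c_S/|S|$, which
does not depend on $A$.

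\emph{Non-negativity implies Null Change.} Keep the normalization, and let $K$
bound all the partial derivatives of $f$ in absolute value. Non-negativity
applies to the two functions $K\sum_kz_k\pm(f-f(0))$. By Dummy
and~\eqref{eq:one} it gives $Kx_i\pm A_i(f)\geq0$, so $A_i(f)=0$ when $x_i=0$.

\emph{BShap satisfies the axioms.} Dummy, Linearity, DM, Null Change and
Non-negativity hold for each term of~\eqref{eq:bshap}. For each $\pi$, the
terms telescope over $i$ to $f(x)-f(x')$, which gives Efficiency. The change of
variables in ASI and the swap of features in Symmetry both leave $v$ unchanged.
\end{proof}

\begin{remark}[Where Integrated Gradients Is Excluded]
Integrated Gradients satisfies every hypothesis above except DM. For
$x_i=x_j=1$ and the summand $h$ of Lemma~\ref{lem:barrier}, it gives feature
$i$ the attribution $\int_0^1\cos(t)\,b_j(t)\,dt>0$. The test function thus
detects that the method looks inside the box.
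\end{remark}

\section{Conclusions}
The uniqueness of BShap follows from one rescaling, one comparison of
derivatives, and Shapley's argument for set functions. It does not require a
classification of additive cost-sharing methods or a continuity axiom.

\newpage
\appendix

\section{Larger Classes of Models}
\label{app:classes}

ReLU networks are not continuously differentiable, and non-linear polynomials
have unbounded derivatives. Neither restriction in the definition of $\F$ is
essential.

\begin{theorem}
BShap is the only method that satisfies the six axioms and Null Change on each
of the following classes of functions on $\R^N$:
\begin{enumerate}
\item[(a)] the Lipschitz functions; the differentiable functions with bounded
derivatives;
\item[(b)] the locally Lipschitz functions; the continuously differentiable
functions.
\end{enumerate}
\end{theorem}

\begin{proof}
BShap satisfies the axioms as before. For uniqueness we keep the normalization
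of Section~\ref{sec:main}. All these functions are locally absolutely
continuous on lines, so monotonicity in $z_i$ may be checked at the points
where $\partial_i$ exists.

\medskip
(a) Lemmas~\ref{lem:slab} and~\ref{lem:barrier} hold with the same proofs, where
$K$ is now a Lipschitz constant of $f$. If $f$ vanishes on an open set
containing $E_i$, then $CH\pm f$ are non-decreasing in $z_i$ on $L_i$ for large
$C$. Hence
\begin{equation}
\label{eq:near}
f=0\text{ near }E_i\quad\Longrightarrow\quad A_i(f)=0 .
\end{equation}

Every $f$ agrees with its interpolant~\eqref{eq:interp} at the corners
$\prod_k\{0,x_k\}$. So it suffices to show that $A(f)=0$ when $f$ vanishes at
the corners. By~\eqref{eq:near} we may multiply $f$ by a smooth cutoff that is
$1$ near the box, and so assume that $f$ has compact support.

Let $0<\delta<\frac14$. Choose smooth functions $\psi_k:\R\to[0,1]$ that equal
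$1$ within distance $\delta$ of $\{0,x_k\}$, vanish at distance $2\delta$ or
more, and satisfy $|\psi_k'|\leq2/\delta$. For any compactly supported $g$ in
the class, $(1-\psi_k(z_k))g$ vanishes at $0$, at $x$, and near $E_i$ for all
$i\neq k$. By~\eqref{eq:near} and Efficiency, $A(g)=A(\psi_k(z_k)g)$. Applying
this for each $k$ in turn gives
\[
A(f)=A(f_\delta),\qquad f_\delta=f\cdot\prod_k\psi_k(z_k).
\]
On the support of the product we have $|f|\leq2nK\delta$, so $f_\delta$ is
Lipschitz in each variable with constant $K'=(4n+1)K$.

Suppose $x_i=1$. The function $f_\delta$ vanishes on the slab
$2\delta\leq z_i\leq1-2\delta$. Apply Lemma~\ref{lem:slab} to $f_\delta$ on
this slab, and to $K'z_i\pm f_\delta$ on the slabs over $[0,2\delta]$ and
$[1-2\delta,1]$. This gives $|A_i(f)|\leq4K'\delta$, and hence $A_i(f)=0$. If
$x_i=0$, use Null Change.

\medskip
(b) By (a) or Theorem~\ref{thm:main}, $A$ equals BShap on the Lipschitz members
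of the class. These include the product of any member with a compactly
supported smooth function. So it suffices to show that $A_i(f)=0$ when $f$
vanishes on $Q=(-2,2)^N$.

Choose a smooth $\rho:\R^N\to[0,1]$ that is $0$ on $[0,1]^N$ and $1$ outside
$Q$, and put $P(z)=\int_0^{z_i}\rho(t;z_{N\setminus\{i\}})\,dt$. Then $P\in\F$
and $P$ vanishes at the corners, so $A_i(P)=0$. Since $\partial_if$ is locally
bounded, its square has a smooth positive majorant. Integrating the majorant
in $z_i$ gives a smooth $G$ with $\partial_iG\geq(\partial_if)^2$. For every
$\epsilon>0$,
\[
|\partial_if|\leq\epsilon\,\partial_iG+\rho/\epsilon ,
\]
because the left side vanishes on $Q$, and $|a|\leq\epsilon a^2+1/\epsilon$ for
all real $a$. Thus $\epsilon G+P/\epsilon\pm f$ are non-decreasing in $z_i$
everywhere. DM and Null Change give $|A_i(f)|\leq\epsilon A_i(G)$. Let
$\epsilon\to0$.
\end{proof}

\section{Why a Technical Condition Is Needed}
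\label{app:null}

We use one classical fact. The affine group of the line is solvable, and hence
amenable~\cite{vN}. Consequently there is a positive linear functional $m$ on
the bounded functions $u:\R\to\R$, with $m(1)=1$, that is invariant under every
substitution $t\mapsto ct+d$ with $c\neq0$. Translation invariance forces $m$
to vanish on indicators of bounded intervals, so
$m(u)=\lim_{|t|\to\infty}u(t)$ whenever this limit exists.

\begin{example}[Failure of Uniqueness without Null Change]
Let $n\geq3$. For a bounded function $r(s,t)$ put $\Lambda(r)=m_sm_tr-m_tm_sr$,
where the subscript names the variable being averaged. The functional $\Lambda$
vanishes on functions of one variable, changes sign when $s$ and $t$ are
swapped, and is invariant under affine substitutions in either variable. For
$f\in\F$ and $i\neq j$ define
\[
r_{ij}(s,t)=f\bigl(s;t;x_{N\setminus\{i,j\}}\bigr)
           -f\bigl(s;t;x'_{N\setminus\{i,j\}}\bigr),
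\qquad
D_i=\sum_{j\neq i}\Lambda(r_{ij}),
\]
with $s$ in position $i$ and $t$ in position $j$. Each $r_{ij}$ is bounded
because $f$ is Lipschitz.

The method $bs+D$ satisfies all six axioms. Linearity, Dummy and ASI follow
from the properties of $\Lambda$. Efficiency holds because
$\Lambda(r_{ji})=-\Lambda(r_{ij})$. DM holds because $D_i$ does not depend on
$x_i$. Under the hypothesis of Symmetry for $i$ and $k$, we have
$r_{ik}=r_{ki}$ and $r_{ij}=r_{kj}$ for $j\neq i,k$, so $D_i=D_k$. The method
is also Lipschitz continuous in $x$.

Now let $x'=0$, let $x$ be the third unit vector, and let
\[
f(z)=\sigma(z_3)\,\frac{z_2^2}{1+z_1^2+z_2^2}.
\]
Then $r_{12}(s,t)=t^2/(1+s^2+t^2)$, so $m_tr_{12}=1$ and $m_sr_{12}=0$, while
$r_{1j}=0$ for $j\geq3$. Hence $D_1=1$, and the method differs from BShap. So
the six axioms do not determine the method on $\F$ without a further condition,
even among methods that are continuous in the explicand.
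\end{example}

\end{document}
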